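# When Limited Context Suffices for Constituency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural parsers fix each local decision after seeing only a few words to its right. Li and Risteski (2021) showed that for every such look-ahead, some probabilistic context-free grammar (PCFG) makes these parsers almost always miss the max-likelihood parse. Their grammar is chosen to defeat the look-ahead, which leaves open how much context a *given* grammar needs.

We answer this question for strongly connected PCFGs by proving a dichotomy. Either no bounded window approximates the inside-outside posteriors, or a window of $L$ words approximates them with squared error $\tilde O(L^{-1/2})$ per word, uniformly in the sentence length. We characterize the two cases. For an aperiodic grammar, *any* amount of lexical smoothing forces the second case, however sparse or ambiguous the phrase rules are. The exponent $1/2$ is optimal, even for smoothed grammars. In the second case, syntactic distance parsers and transition-based parsers with look-ahead $L$ come within $\tilde O(L^{-1/4})$ of the F1 score of the best full-context parser.

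## 1 Introduction

Syntactic distance models (Shen et al., 2018; 2019) and transition-based models (Dyer et al., 2016) assemble a parse from local decisions, often with only part of the sentence in view. Htut et al. (2018) suspected that this restricts the syntax such models can capture. Li and Risteski (2021) made the suspicion precise. For each look-ahead, they built a PCFG in which a word just out of view determines the structure of the opening words.

They also noted that one hard grammar need not be representative, and that their positive result for full context does not identify the minimal context. We therefore ask:

*For a given PCFG, how many words of context does a parser need to be as accurate as the best parser that reads the whole sentence?*

It is not clear that any bounded number is enough. The posterior probability of even a two-word phrase depends on every word of the sentence, and one word can change the analysis everywhere. For hidden Markov models, this is the classical problem of filter stability. There the hidden variables sit on a known chain. In parsing, the graph along which information travels is itself the unknown.

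We show that a bounded window nevertheless suffices for a broad class of grammars, at a rate whose exponent does not depend on the grammar. A strongly connected grammar either obeys this rate or has an error that no bounded window removes. Apart from periodicity, the second possibility requires exact zeros in the lexicon.

We measure accuracy by expected F1 against the tree that generated the sentence. Li and Risteski ask for an exact match with the max-likelihood parse, so the two sets of results are compatible. Our limited-context parsers need not reproduce that parse, but their F1 is at least as high, up to a vanishing error.

## 2 Overview of Results

We fix a PCFG and draw a sentence of length $n$ from it. Our upper bounds hold for all $n$ at once, with a model that does not depend on $n$. Roughly, a grammar is *strongly connected* if it has branching recursion and its recursive categories can all embed one another.

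### 2.1 Bounded windows

The inside-outside algorithm computes the posterior probability that each labeled span is a constituent. We first ask whether a window around the span can approximate this number.

**Theorem (Informal, dichotomy).** *For a strongly connected PCFG, exactly one of the following holds.*

1. *Windows of $L$ words approximate the span posteriors with squared error $\tilde O(L^{-1/2})$ per word.*
2. *The error on long sentences stays above a positive constant for every $L$.*

**Theorem (Informal, smoothing).** *The first case holds if the grammar is aperiodic and every part of speech can emit every word with positive probability.*

These are Theorems 1 and 2 in Section 5. The proof of the upper bound has two ideas.

First, distant words affect a position only through the largest constituent around it that fits in the window. That constituent has $O(\log L)$ bits of entropy. A stationarity argument spreads this entropy over about $\sqrt L$ levels of the tree, so each level carries little of it.

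Second, two independent samples from the posterior very likely share a nearby constituent. The shared constituent lets us compare different parses level by level.

### 2.2 Syntactic distance and transition-based parsing

**Theorem (Informal, near-optimal parsing).** *In the first case, both kinds of parser achieve the optimal expected F1 up to $\tilde O(L^{-1/4})$ with look-ahead $L$.*

**Theorem (Informal, lower bounds).** *For some smoothed grammar, the squared error is $\Omega(L^{-1/2})$ even with unbounded left context. For some grammar in the first case, every distance parser with look-ahead $L$ loses $\Omega(L^{-1/2})$ in F1.*

These are Theorems 3 and 4 in Sections 6 and 7. They determine the worst-case exponent for posteriors. For F1 they place it between $1/4$ and $1/2$.

### 2.3 Two example families

Both examples use the two bracketings $A_0\to(e\,e)\,e$ and $A_1\to e\,(e\,e)$ of the same three words. They are converted to binary form with fresh non-terminals, and $(e\,e)$ has a single label of its own.

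**Definition 2.1 (Parity grammar).** The start symbol is $S_0$. For $j\in\{0,1\}$, the following rules are equally likely:
$$S_j\to A_j\ \mid\ S_j\,S_j\,c_0\ \mid\ S_{1-j}\,S_{1-j}\,c_1 .$$

This grammar is unambiguous. Flipping the last word preserves the probability of a sentence and flips the bracketing of every triple. The grammar is therefore in the second case. It is also strongly connected and aperiodic, so arbitrarily small lexical noise moves it to the first case.

**Definition 2.2 (Noisy bracket grammar).** The grammar $H_{K,\delta}$ has the rule $S\to s$ with probability $1/2$, and the rules
$$S\to o_a\,A_b\,S\,S\,c_{a,b}\qquad (1\le a\le K,\ b\in\{0,1\})$$
with probability $1/(4K)$ each. Each emitted word is independently replaced, with probability $\delta$, by a uniformly random word.

This is a recursive, noisy relative of the right-influenced PCFG of Li and Risteski. It gives our lower bounds.

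## 3 Related Works

The closest work is Li and Risteski (2021), whose parser models we use. Other representational results concern full-context computation. Zhao et al. (2023) implement the inside-outside algorithm (Baker, 1979) in transformers, and Jerad et al. (2026) study context-free recognition by transformers. Parley et al. (2026) and Parley (2026) study local statistics and depth-restricted inference in layered random grammars of fixed depth. Our trees have unbounded depth, and our window does not grow with the sentence. Decoding by summing span posteriors is due to Goodman (1996). Parsing in linear time by building only short structures appears in Eisner and Smith (2005).

For hidden Markov models, strong mixing assumptions give exponential forgetting (Atar and Zeitouni, 1997), while ergodicity alone does not give forgetting at all (Kaijser, 1975). Nondegenerate observations restore it (van Handel, 2009), and Chigansky and van Handel (2010) characterize unique ergodicity of the filter. Our Theorems 1 and 2 are quantitative counterparts of these results for PCFGs. Such an extension is not automatic: in infinite-dimensional models, forgetting can fail despite observation noise (Rebeschini and van Handel, 2015). Sharan et al. (2018) show that short windows suffice to predict *observations*, which does not imply that they recover hidden structure.

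Our main tool adapts the entropy method for random walks, which originates with Avez and with Kaimanovich and Vershik (1983). Lemma 3 is modeled on the quantitative version of Benjamini et al. (2015, Theorem 8). Here the walk is the chain of ancestors of a word, and the environment is the surrounding text. The infinite tree we use is a labeled version of the sin-tree of Aldous (1991). Our lower bound uses a Peierls-type contour argument.

## 4 Preliminaries

Positive constants $c,C$ depend only on the grammar. We write $f\lesssim h$ for $f\le C(\log L)^{\kappa}h$, where $\kappa$ is an absolute constant.

### 4.1 Probabilistic context-free grammar

A PCFG $G$ has non-terminals $N$, a start symbol $S$, and rules $A\to BC$ and $A\to a$ with positive probabilities $p(\cdot)$. We allow $S$ on right-hand sides, and assume that every non-terminal occurs in some parse. For a tree $\tau$ with root $A$, let $P_A(\tau)$ be the product of its rule probabilities and $|\tau|$ its number of words.

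Call a non-terminal *recursive* if it derives infinitely many strings. Let $R$ be the set of recursive non-terminals.

**Definition 4.1.** The grammar $G$ is

- *strongly connected* if $S\in R$ and every $A\in R$ derives a sentential form containing $S$ twice;
- *aperiodic* if the lengths of the word strings $u$ in derivations $S\Rightarrow^* uSv$ have greatest common divisor $1$;
- *smoothed* if every non-terminal that has a rule $A\to a$ has one for every word $a$.

For example, a grammar in which all possible rules are present, with or without separate preterminals, has all three properties. **From now on $G$ is strongly connected.**

Let $\mathbb P_n$ be the law of the parse tree $T$, conditioned on its sentence $W=w_1\dots w_n$ having length $n$. Throughout, $n$ ranges over the lengths that occur. A *span* $x=(i,j,A)$ is an interval with a label, and $x\in T$ means that it is a constituent of $T$. Its posterior is
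$$\pi(x)=\mathbb P_n(x\in T\mid W).$$

### 4.2 Local estimators and parsers

Positions outside the sentence carry a boundary symbol.

**Definition 4.2 (Local estimator).** An *$L$-local estimator* assigns to $x=(i,j,A)$ a number $q(x)\in[0,1]$ that depends only on $A$, $j-i$ and $w_{i-L},\dots,w_{i+L}$. Its error is
$$\operatorname{err}_n(q)=\frac1n\,\mathbb E_n\sum_x\big(\pi(x)-q(x)\big)^2,$$
where the sum is over all spans of the sentence.

A *distance parser* computes a number $d_t$ for the gap between $w_{t-1}$ and $w_t$. It then splits recursively at the largest distance, taking the leftmost in a tie. A *transition-based parser* writes a tree from left to right using NT (open a constituent), SHIFT (read a word) and REDUCE (close a constituent).

A binary tree on $n\ge2$ words has $n-1$ *brackets*, its unlabeled constituents of length at least two. The F1 score of a predicted binary tree is thus the fraction of the brackets of $T$ that it contains. Let $\mathrm{F1}_n$ denote its expectation under $\mathbb P_n$, and $\mathrm{F1}^*_n$ the maximum over all maps from sentences to binary trees.

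### 4.3 The infinite sentence

Let $F_A(z)=\sum_\tau P_A(\tau)z^{|\tau|}$. For $A\in R$, these series solve an irreducible, nonlinear, positive polynomial system. The Drmota–Lalley–Woods theorem gives the following facts (Flajolet and Sedgewick, 2009, Theorem VII.6; see Bell et al., 2010, for the Jacobian and Banderier and Drmota, 2015, for periodicity).

- The series have a common radius of convergence $\rho$, and $F_A(\rho)<\infty$.
- The Jacobian of the system at $\rho$ has spectral radius $1$.
- For some common period $g$, the coefficients of each $F_A$ vanish outside one residue class modulo $g$. On that class they are asymptotic to $c_A\rho^{-n}n^{-3/2}$, with $c_A>0$.

Multiply $p(A\to BC)$ by $F_B(\rho)F_C(\rho)/F_A(\rho)$, and $p(A\to a)$ by $\rho/F_A(\rho)$. This standard renormalization gives a PCFG with the same laws $\mathbb P_n$, and we work with it from now on. For $A\in R$ and large $n$ in its residue class,
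$$P_A(|\tau|=n)\asymp n^{-3/2}.\tag{1}$$

Let $M_{AB}$ be the expected number of children labeled $B$ of a node labeled $A$. On $R$, the matrix $M$ is irreducible and similar to the Jacobian. On the other labels it is nilpotent, and those labels have no recursive children. Hence the solutions of $uM=u$ are the multiples of one positive vector $u$. Normalize it so that $\sum_{A,a}u_A\,p(A\to a)=1$.

We now build an infinite tree $T$, with law $\mathbb P$, from the bottom up. Put the rule $A\to a$ at position $0$ with probability $u_Ap(A\to a)$. If the current top node has label $B$, make it the left child in $A\to BC$ with probability $u_Ap(A\to BC)/u_B$, or the right child in $A\to CB$ with probability $u_Ap(A\to CB)/u_B$. Expand its sibling independently according to $P_C$, and repeat.

The successive top nodes $X_0,X_1,\dots$ form the *spine*. Their labels are a Markov chain that enters $R$ within $|N|$ steps, stays there, and is irreducible on $R$. For $m\ge 1$,
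$$\mathbb E\min(|X_k|,m)\le C(k+1)\sqrt m,\qquad \mathbb P\big(X_k\not\supseteq[-m,m]\big)\le Ce^{-ck/\sqrt m}.\tag{2}$$
The first bound follows by applying (1) to each sibling. For the second, note that some rule has two recursive children. So each run of $C$ steps has conditional probability at least $c/\sqrt m$ of adding a left sibling with $m$ or more words, and likewise on the right. In particular, the words of $T$ fill $\mathbb Z$.

We use two properties of $T$ repeatedly.

**(P1)** A span $x$ labeled $A$ is a constituent, with a given subtree $\tau$ of the right length, with probability $u_AP_A(\tau)$. Given this event, the part of $T$ outside $x$ has a law $O_A$ that depends only on $A$, when positions are counted from the ends of $x$.

For spans containing $0$, this follows by telescoping the construction. Applying it to the smallest constituents containing $\{0,1\}$ and $\{-1,0\}$ shows that $\mathbb P$ is shift invariant, which gives (P1) for all spans. We write $X_j(t)$ for the $j$-th node on the spine of position $t$.

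**(P2)** Condition on some disjoint spans being constituents, on everything outside them, and on all words. Their subtrees are then independent, and one with root $A$ has law $P_A(\,\cdot\mid\text{its words})$.

This follows by applying (P1) to each span in turn.

Finally, let $\mathcal S_n$ be the event that some spine node has label $S$ and exactly $n$ words. By (P1) and (1),
$$\mathbb P(\mathcal S_n)=n\,u_S\,P_S(|\tau|=n)\asymp n^{-1/2}.\tag{3}$$
Given $\mathcal S_n$, we call this node *the sentence*. Its subtree has law $\mathbb P_n$, the origin is uniform in it, and its outside is independent with law $O_S$.

## 5 Representational Power of Bounded Windows

A span $x$ is *attainable in an interval $I$* if some constituent of $T$ inside $I$ has a parse, with the same root label and words, that contains $x$. It is *attainable* if it is attainable in some finite interval.

**Definition 5.1 (Anchored grammar).** The grammar $G$ is *anchored* if there is a span $\hat x$ with a recursive label, computed from the words in a fixed finite window, such that
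$$\mathbb P(\hat x\text{ is attainable})>\tfrac12 .$$

The span $\hat x$ does not have to be correct. It only has to occur in some reparse, however unlikely.

**Theorem 1 (Dichotomy).** *Let $G$ be strongly connected.*

*(a) If $G$ is anchored, then for every $L\ge2$ there is an $L$-local estimator $q$ with $\sup_n\operatorname{err}_n(q)\lesssim L^{-1/2}$.*

*(b) Otherwise there is $c>0$ such that $\limsup_n\operatorname{err}_n(q)\ge c$ for every $L$ and every $L$-local estimator $q$.*

We need two estimates on the random tree, proved in the appendices. The first is a concentration bound.

**Lemma 1.** *Let $I$ be a finite interval. Suppose that each translate of $I$ is declared good or not by a shift-invariant rule, which looks only at the subtree of the smallest constituent containing it. Suppose that $\mathbb P(I\text{ is good})>1/2$. Then for some $\eta>0$, at least $(1/2+\eta)k$ good translates lie in $[0,k)$, except with probability $C\exp(-ck^{1/8})$. The constants may depend on the rule.*

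The second transfers bounds from the infinite tree to sentences of any fixed length. Take the subtree of the smallest constituent containing $[-\ell,\ell]$. Replace each maximal subtree that misses this interval by an unexpanded node, which records only its label. Call the result the *$\ell$-skeleton*.

**Lemma 2.** *Let $f\ge0$ be a function of the $\ell$-skeleton and of randomness independent of $T$. For $\ell\ge2$ and $n\ge8\ell$,*
$$\mathbb E[f\mid\mathcal S_n]\le C(\log\ell)\,\mathbb Ef+C\ell^{-2}(\mathbb Ef^2)^{1/2}.$$

### 5.1 One level of the tree carries little information

Cut each gap between words independently with probability $\lambda\le1/2$. This divides $\mathbb Z$ into *blocks*. We use random blocks because their lengths are memoryless.

For a span $x$ inside a block, let $\mu_x$ be the conditional law of the largest constituent that contains $x$ and lies in the block. The conditioning is on the block, its words, and the event $x\in T$.

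We compare laws in the Hellinger metric $\Delta(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Its square is jointly convex, at most $2$, and at most the Kullback–Leibler divergence. For a constituent $x$ with parent $x^+$, put
$$e(x)=\Delta(\mu_x,\mu_{x^+})^2$$
if $x$ has a recursive label and $x^+$ lies in a block. Otherwise put $e(x)=0$.

**Lemma 3.** *For all $j$ and $t$, we have $\mathbb E\,e(X_j(t))\le C\sqrt\lambda\,\log(1/\lambda)$.*

*Proof.* The event $X_j(t)=x$ is determined by $x$ being a constituent and by its subtree. Condition on these, and on $x$ being uncut, and suppose that $x$ has label $A\in R$. By (P1), the words inside $x$ say nothing about its outside, so we may treat $x$ as a hole.

What remains is an experiment that depends only on $A$. The outside of the hole has law $O_A$. The block extends $l$ words to its left and $r$ words to its right, where $l,r$ are independent and $\mathbb P(l\ge s)=\mathbb P(r\ge s)=(1-\lambda)^s$. Let

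- $Z$ be these two strings of words;
- $Y$ be the largest constituent in the block that contains the hole;
- $X$ be the parent of the hole if it lies in the block, and $X=\dagger$ otherwise.

Write $h(A)=H(Y\mid Z)$ and $i(A)=I(X;Y\mid Z)$. The law of $Y$ given $Z$ is $\mu_x$. Its law given $Z$ and $X\ne\dagger$ is $\mu_X$. So the expectation we want is at most $i(A)$.

Given $Z$, there are at most $|N|(l+1)(r+1)$ values of $Y$. By Jensen's inequality,
$$h(A)\le\log(|N|/\lambda^2).$$

We now compute $H(Y\mid Z,X)$. If $X=\dagger$, then $Y$ is the hole and the entropy is zero. Suppose that $X$ is a given span labeled $B$. Its outside has law $O_B$ and is independent of the sibling's words. The parts of the block beyond $X$ again have independent geometric lengths. This is exactly the experiment for $B$, so the entropy is $h(B)$.

If the sibling has $s$ words, then $X=\dagger$ with probability at most $\min(1,\lambda s)$. By (1), $\mathbb P(X=\dagger)\le C\sqrt\lambda$. Let $Q$ be the transition matrix of the spine labels. Then
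$$i(A)=h(A)-H(Y\mid Z,X)\le h(A)-\sum_{B\in R}Q_{AB}\,h(B)+C\sqrt\lambda\,\log(1/\lambda).$$

Average over the stationary distribution of $Q$ on $R$. The first two terms on the right cancel. That distribution is positive and every $i(A)$ is nonnegative, so each $i(A)$ satisfies the claimed bound. ∎

### 5.2 Two posterior samples share a constituent

Lemma 3 compares constituents of one tree. To compare different trees, we use the anchor.

From now on, let $\mathcal B$ be the block of the origin, and let $Z$ be this block together with its words. Let $T'$ be a conditionally independent copy of $T$, with its cuts, given $Z$. Primes denote objects defined from $T'$.

**Lemma 4.** *Let $G$ be anchored. The probability that $[0,k)\subseteq\mathcal B$, but $T$ and $T'$ share no constituent with a recursive label inside $[0,k)$, is at most $C\exp(-ck^{1/8})$.*

*Proof.* Choose a finite interval $I$, containing the window read by $\hat x$, such that $\hat x$ is attainable in $I$ with probability greater than $1/2$. By shifting the rule $\hat x$, each translate of $I$ proposes a span. Call the translate *good* for a tree if the proposed span is attainable in it.

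Apply Lemma 1 to both trees. Outside an event of the allowed probability, at least $2\eta k$ translates inside $[0,k)$ are good for both. At least $2\eta k/|I|$ of these have their shifts in one residue class modulo $|I|$.

Fix a residue class. Its translates in $[0,k)$ are disjoint. Condition on $Z$, with $[0,k)\subseteq\mathcal B$, and on the maximal constituents of each tree within each of these translates. This determines which translates are good. By (P2), the subtrees of all these constituents are independent.

In a translate that is good for both trees, the two trees have the same words, so they propose the same span. Each tree contains it with positive conditional probability. There are finitely many possible configurations in a translate, so this probability is at least a constant $c_0>0$.

Hence the probability that the class has $2\eta k/|I|$ such translates and yields no shared span is at most $(1-c_0^2)^{2\eta k/|I|}$. Sum over the $|I|$ classes. ∎

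### 5.3 The boundary of the window is irrelevant

We may assume that $L$ is large, since $q=0$ has error at most $2$. Set
$$\lambda=(\log L)^2/L,\qquad k=\lceil(\log L)^9\rceil,\qquad \ell=\lfloor L/8\rfloor .$$
Let $Y$ be the largest spine node inside $\mathcal B$. Let $V=\{X_0,\dots,X_k\}$ if $X_k\subseteq\mathcal B$, and $V=\emptyset$ otherwise. Define
$$\alpha(x)=\mathbb P(x\in V\mid Z),\qquad \beta(x)=\mathbb P(x\in V\mid Z,Y).$$

**Lemma 5.** *If $G$ is anchored, then $\mathbb E\sum_x(\alpha(x)-\beta(x))^2\lesssim L^{-1/2}$.*

*Proof.* Call $T$ *regular* if $X_k\subseteq\mathcal B$ and $X_k(t)\supseteq[t-k,t+k]$ for all $0\le t<k$. By (2),
$$\mathbb P(T\text{ is not regular})\le Ck\sqrt\lambda+Cke^{-c\sqrt k}\lesssim L^{-1/2}.\tag{4}$$

In a regular tree, every $t\in[0,k)$ lies in $X_k$ at depth at most $2k$. Indeed, the lowest common ancestor of $0$ and $t$ is at most $k$ steps above each of them.

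Let $x\subseteq[0,k)$ be a constituent with a recursive label. Its ancestors also have recursive labels. The triangle and Cauchy–Schwarz inequalities along the path from $x$ to $X_k$ give
$$\Delta(\mu_x,\mu_{X_k})^2\le\mathcal E:=2k\sum_{0\le t<k}\ \sum_{0\le j<2k}e(X_j(t)).$$
By Lemma 3, $\mathbb E\,\mathcal E\lesssim L^{-1/2}$.

Suppose that $T$ and $T'$ are both regular and share such an $x$. The law $\mu_x$ depends only on $Z$ and $x$, so it is the same for both trees. Therefore
$$\Delta(\mu_{X_k},\mu_{X'_k})^2\le2\mathcal E+2\mathcal E'.$$

Let $\nu_V$ be the law of $Y$ given $Z$ and $V$. By (P1), $\nu_V=\mu_{X_k}$ whenever $V\ne\emptyset$. The last display, (4) and Lemma 4 now give
$$\mathbb E\,\Delta(\nu_V,\nu_{V'})^2\lesssim L^{-1/2}.$$

Averaging $\nu_{V'}$ over $V'$ gives $\operatorname{Law}(Y\mid Z)$. By convexity,
$$\mathbb E\,\Delta\big(\operatorname{Law}(Y\mid Z,V),\operatorname{Law}(Y\mid Z)\big)^2\lesssim L^{-1/2}.$$
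The left side is the expected squared Hellinger distance between the conditional joint law of $(V,Y)$ and the product of its marginals. It is symmetric in $V$ and $Y$, so
$$\mathbb E\,\Delta\big(\operatorname{Law}(V\mid Z,Y),\operatorname{Law}(V\mid Z)\big)^2\lesssim L^{-1/2}.$$

Finally, for two laws $\theta,\theta'$ of $V$, Cauchy–Schwarz gives
$$\big(\theta(x\in V)-\theta'(x\in V)\big)^2\le4\sum_{v\ni x}\Big(\sqrt{\theta(v)}-\sqrt{\theta'(v)}\Big)^2.$$
Each value $v$ has at most $k+1$ members. Summing over $x$ gives at most $4(k+1)\Delta(\theta,\theta')^2$, which proves the lemma. ∎

### 5.4 Proof of the dichotomy

*Proof of Theorem 1(a).* The window around any position reveals whether $n<L$. If so, it shows the whole sentence, and we set $q=\pi$.

Suppose that $n\ge L$, and condition on $\mathcal S_n$. Let $\mathcal W$ consist of the position and words of the sentence. It suffices to define $q$ for spans starting at $0$, and all vectors below are indexed by these spans. Let $\Omega$ be the event $\mathcal B\subseteq[-\ell,\ell]$, and set
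$$q(x)=\mathbb E[\alpha(x)\mathbf 1_\Omega\mid\mathcal S_n,\mathcal W].$$

The variable $\alpha(x)\mathbf 1_\Omega$ depends only on the cuts and the words in $[-\ell,\ell]$. The expectation averages over the cuts, and over any words of this interval that lie beyond an end of the sentence. Those words are drawn from $O_S$, independently of the sentence and of $n$. So $q$ is $L$-local.

Now condition, under $\mathbb P$, on all words, the cuts, $Y$, and the part of $T$ outside $Y$. The set $V$ is a function of the subtree of $Y$. By (P2), the conditional probability of $x\in V$ is therefore $\beta(x)$.

On $\Omega$ we have $|Y|<n$, so this information determines whether $\mathcal S_n$ holds and, if so, determines $\mathcal W$. Hence, on spans of the sentence,
$$\pi-q=\mathbb E\big[(\mathbf 1_T-\mathbf 1_\Omega\mathbf 1_V)+\mathbf 1_\Omega(\beta-\alpha)\ \big|\ \mathcal S_n,\mathcal W\big],$$
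where $\mathbf 1_T$ and $\mathbf 1_V$ are indicator vectors. The origin is uniform in the sentence, so Jensen's inequality gives
$$\operatorname{err}_n(q)\le2\,\mathbb E[f\mid\mathcal S_n],\qquad f=\|\mathbf 1_T-\mathbf 1_\Omega\mathbf 1_V\|^2+\mathbf 1_\Omega\|\beta-\alpha\|^2 .$$

The variable $f$ is a function of the $\ell$-skeleton and the cuts. Let $U$ be the number of constituents starting at $0$. It has an exponential tail, by (2) with $m=1$. The first term of $f$ is at most
$$(U-k-1)_++(k+1)\,\mathbf 1\{V=\emptyset\text{ or }\Omega\text{ fails}\}.$$
Also, $\Omega$ fails with probability at most $2(1-\lambda)^\ell\le C/L$. With (4) and Lemma 5, this gives $\mathbb Ef\lesssim L^{-1/2}$.

Since $f\le U+2(k+1)$, we have $\mathbb Ef^2\lesssim1$. Lemma 2 completes the proof. ∎

*Proof of Theorem 1(b).* We show that a single sufficiently accurate local estimator yields an anchor.

Let $\Lambda_s$ count the spine nodes with label $S$ and at most $s$ words. By (2) and the ergodic theorem for the label chain, there is $c_1>0$ such that $\mathbb P(\Lambda_s\ge c_1\sqrt s)\ge0.9$ for all large $s$. So for any event $F$,
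$$c_1\sqrt s\,(\mathbb P(F)-0.1)\le\mathbb E[\Lambda_s\mathbf 1_F]=\sum_{n\le s}\mathbb P(\mathcal S_n)\,\mathbb P(F\mid\mathcal S_n).$$
Letting $s\to\infty$ and using (3), we get
$$\mathbb P(F)\le0.1+C_1\limsup_n\mathbb P(F\mid\mathcal S_n).\tag{5}$$

Let $\mathcal X$ be the set of spans in $[-m,m]$ with recursive labels. Fix $m$ so that $T$ contains a member of $\mathcal X$ with probability at least $0.9$. Given an $L$-local estimator $q$, let $\hat x$ maximize $q$ over $\mathcal X$. Let $F$ be the event that $T$ contains a member of $\mathcal X$ but $\hat x$ is not attainable.

Given $\mathcal S_n$, the interval $[-m-L,m+L]$ lies in the sentence with probability $1-o(1)$. In that case $F$ implies $\pi(\hat x)=0$.

For $\varepsilon>0$, the probability that some $x\in\mathcal X\cap T$ has $\pi(x)<2\varepsilon$ is at most $2\varepsilon|\mathcal X|$. Outside this event, $F$ provides an $x\in\mathcal X$ with $\pi(x)\ge2\varepsilon$ and $q(x)\le q(\hat x)$. Then $q$ errs by at least $\varepsilon$ at $x$ or at $\hat x$. By Markov's inequality,
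$$\mathbb P(F\mid\mathcal S_n)\le2\varepsilon|\mathcal X|+(2m+1)\operatorname{err}_n(q)/\varepsilon^2+o(1).$$

Choose $\varepsilon$ and then $c$ so that $C_1\big(2\varepsilon|\mathcal X|+(2m+1)c/\varepsilon^2\big)\le0.1$. Neither choice depends on $L$ or $q$. If $\limsup_n\operatorname{err}_n(q)<c$, then (5) gives $\mathbb P(F)\le0.2$. So $\hat x$ is attainable with probability at least $0.7$, and $G$ is anchored. ∎

### 5.5 Smoothing makes bounded windows sufficient

**Theorem 2 (Smoothing).** *Every strongly connected, aperiodic, smoothed PCFG is anchored.*

*Proof.* Call $(l,r)$ a *frame* if $S\Rightarrow^*uSv$ for word strings $u,v$ of lengths $l,r$. Frames are closed under addition and satisfy $l+r\equiv0\pmod g$. By aperiodicity, $l$ takes every residue modulo $g$.

The symbol $S$ derives a form with three copies of $S$. The outer two can be expanded to any large lengths in their residue class. So for some $(l_0,r_0)$, all pairs $(l_0+gi,\,r_0+gj)$ with $i,j\ge0$ are frames. Adding one frame from each residue class shows that every pair with $l,r$ large and $l+r\equiv0\pmod g$ is a frame.

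Let $s$ be any sentence length, and take the constant span $\hat x=(0,s-1,S)$. Almost surely, the spine has nodes $(-l,\,s-1+r,\,S)$ with $l,r$ arbitrarily large. Such a node has $l+r\equiv0\pmod g$, so $(l,r)$ is a frame. Thus some tree with the same root and length contains $\hat x$.

Since $G$ is smoothed, we may change the words of that tree to the actual words. So $\hat x$ is attainable almost surely. ∎

*Remark.* A grammar is also anchored if some word is emitted by just one non-terminal, and that non-terminal is recursive. The word almost surely occurs in the infinite sentence, and we can propose its first occurrence in a long window.

*Remark.* Smoothing cannot be dropped from Theorem 2, as the parity grammar shows. Nor does smoothing make windows sufficient without strong connectivity. In the grammar $S\to B_0c_0\mid B_1c_1$, $B_j\to B_jB_j\mid A_j$, with equally likely alternatives, the last word governs every triple even under small lexical noise.

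## 6 Representational Power of Syntactic Distance and Transition-Based Parsing

**Theorem 3 (Near-optimal parsing with limited context).** *Let $G$ be anchored. For every $L\ge2$, there is a syntactic distance $d_t$, depending only on $t$ and $w_{t-L},\dots,w_{t+L}$, whose induced parser satisfies*
$$\sup_{n\ge2}\ \big(\mathrm{F1}^*_n-\mathrm{F1}_n\big)\lesssim L^{-1/4}.$$
*A transition-based parser with look-ahead $L$ produces the same unlabeled trees.*

*Proof.* We may assume that $L$ is large. Any binary tree is induced by letting $d_t$ be minus the depth of the lowest common ancestor of $w_{t-1}$ and $w_t$, as in Theorem 1 of Li and Risteski (2021). If $n<L$, every position sees the whole sentence, and we encode an optimal tree this way.

Suppose that $n\ge L$. Let $m=\lfloor L/3\rfloor$, and take the $m$-local estimator $q$ from Theorem 1. Let $\bar\pi$ and $\bar q$ be the sums of $\pi$ and $q$ over labels.

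Divide the sentence into consecutive segments of $m$ words, the last possibly shorter. On each segment, choose a binary tree that maximizes the sum of $\bar q$ over its brackets, with a fixed rule for ties. Join these trees in a right-branching chain.

To induce the result, use minus the depth within each segment, and put $d_t=1/t$ at segment boundaries. These numbers depend only on $t$ and on words within distance $2m$ of $t$.

A transition-based parser that reaches a segment knows its tree and whether it is the last segment. Unless it is the last, the parser opens one extra constituent. It then writes the segment's tree depth first. After the last segment, it closes all open constituents.

Now compare with an optimal tree, which maximizes the sum of $\bar\pi$. Its brackets within one segment extend to a binary tree on that segment. Since $\bar q\ge0$, their total $\bar q$ is at most that of our tree. Applying Cauchy–Schwarz to each of the two trees gives
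$$(n-1)(\mathrm{F1}^*_n-\mathrm{F1}_n)\le\mathbb E_n\#\{\text{brackets of }T\text{ crossing a segment boundary}\}+2\sqrt n\;\mathbb E_n\|\bar\pi-\bar q\|_2 .$$

The last term is at most $2n\sqrt{|N|\operatorname{err}_n(q)}\lesssim nL^{-1/4}$.

Brackets crossing one boundary are nested, so at most $\sqrt L$ of them have length at most $\sqrt L$. Over all boundaries, these contribute $O(nL^{-1/2})$.

For the longer brackets, let $f$ count the constituents that start at $0$ and have more than $\sqrt L$ words. This is a function of the $\lfloor L/8\rfloor$-skeleton. By (P1) and (1), $\mathbb Ef\le CL^{-1/4}$, and by (2), $\mathbb Ef^2\le C$. By Lemma 2, the expected number of longer brackets is at most $n\,\mathbb E[f\mid\mathcal S_n]\lesssim nL^{-1/4}$. ∎

*Remark.* For a fixed grammar and target accuracy, this parser is a finite lookup table applied to each segment, so it runs in linear time. Its guarantee holds for any distribution of sentence lengths. It does use positions and some look-ahead, so the theorem does not cover models with no look-ahead at all.

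## 7 Optimality of the Rate

The grammar $H_{K,\delta}$ is strongly connected. It is aperiodic, because $S$ can be preceded by $4$ or by $5$ words. It is anchored by Theorem 2 when $\delta>0$, and by the first remark after that theorem when $\delta=0$.

**Theorem 4 (Lower bounds).** *There are $K$ and $\delta_0,c>0$ such that the following hold for $H_{K,\delta}$, for all $L\ge1$ and $n\ge25L$.*

*(a) Let $0\le\delta\le\delta_0$. If $q(i,j,A)$ depends only on the span, $n$ and $w_1,\dots,w_{i+L}$, then $\operatorname{err}_n(q)\ge cL^{-1/2}$.*

*(b) Let $\delta=0$. Then $\mathrm{F1}_n^*=1$. If $d_t$ depends only on $t$ and $w_1,\dots,w_{t+L}$, then $\mathrm{F1}_n\le1-cL^{-1/2}$.*

*Proof.* Call the binary tree formed by the nodes labeled $S$ the *shape*. It has $m$ internal nodes, where $n=6m+1$. It is uniformly distributed, and the indices $(a,b)$ at its internal nodes are independent and uniform.

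Let $\mathrm{Cat}_j$ be the Catalan numbers. For $1\le j\le m/2$, the expected number of subtrees with exactly $j$ internal nodes is
$$(m-j+1)\,\mathrm{Cat}_j\,\mathrm{Cat}_{m-j}/\mathrm{Cat}_m\ge c\,m\,j^{-3/2}.$$
Call a node *long* if $L\le j\le2L$. The expected number of long nodes is at least $cnL^{-1/2}$.

Condition on the shape. Fix a long node $v$ with first position $i$ and bit $b$. Its triple contains the two-word constituent $x_b$, where $x_0$ covers $[i+1,i+2]$ and $x_1$ covers $[i+2,i+3]$. The bit $b$ is independent of $w_1,\dots,w_{i+3+L}$, since the last word of $v$ comes later.

*Part (b).* For $\delta=0$ the grammar is unambiguous, so $\mathrm{F1}_n^*=1$. A distance parser can output $x_0$ only if $d_{i+2}<d_{i+3}$, and $x_1$ only otherwise. This comparison is independent of $b$. So each long node costs at least half a bracket in expectation.

*Part (a).* Let $T'$ be an independent sample from the posterior given the whole sentence. Call a node of either shape *shared* if its interval is also a node of the other shape. We claim that $v$ is shared with probability at least $0.9$, provided that $K$ is large and $\delta_0$ is small.

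Assume the claim for now. When $v$ is shared, its bits in the two trees are conditionally independent draws from the same posterior, which depends only on its two end words. Two such draws differ with probability at most $2\delta$, because each agrees with the last word with probability at least $1-\delta$. Taking $\delta_0\le0.05$, we get $\mathbb E\,\pi(x_b)\ge0.8$.

Since $\pi(x_0)+\pi(x_1)\le1$, it follows that
$$\mathbb E[\pi(x_b)-\pi(x_{1-b})]\ge0.6,\qquad\text{while}\qquad \mathbb E[q(x_b)-q(x_{1-b})]=0.$$
So $x_0$ and $x_1$ contribute at least $0.18$ to the expected sum of squared errors. Summing over long nodes proves (a).

*Proof of the claim.* Suppose that $v$ is not shared. Let $v_0$ be its nearest shared ancestor, which exists because the root is shared. Call the maximal shared internal nodes strictly inside $v_0$ the *holes*.

Let $\Gamma$ and $\Gamma'$ be the internal nodes of the two shapes that lie in $v_0$ but in no hole. They account for the same positions, namely those of $v_0$ outside the holes. They therefore have the same size $r\ge2$. Their only common node is $v_0$.

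The set $\Gamma$ is connected and contains $v$. Given $\Gamma$, we specify $\Gamma'$ by a binary tree with $r$ internal nodes and a choice of which external nodes are holes. So there are at most $C_0^r$ possible pairs $(\Gamma,\Gamma')$, for an absolute constant $C_0$.

Fix one pair, and let $f,f'$ be the laws of the words at these positions under $\Gamma,\Gamma'$. Replacing $\Gamma'$ by $\Gamma$ is an injection on shapes. The likelihood of a shape is $f'/f$ times that of its image. So the posterior probability of $\Gamma'$ is at most $\min(1,f'/f)\le\sqrt{f'/f}$. Averaging over the words, the pair occurs with probability at most $\sum_w\sqrt{f(w)f'(w)}$.

Under either law, the words are independent, except for the two end words of each internal node. Call a pair of positions *matched* if it carries $o_a$ and $c_{a,b}$ for some $a,b$.

Consider the end pairs of the $r-1$ nodes of $\Gamma\setminus\{v_0\}$. Under $f$, each is matched with probability at least $1-2\delta$. Under $f'$, its two words are independent and their laws are symmetric in $a$. So it is matched with probability at most $1/K$.

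End pairs of $\Gamma'$ link each of these pairs to at most two others. We can therefore select at least $(r-1)/3$ of them that are mutually independent under both laws. Replacing the words by the selected match indicators can only increase $\sum\sqrt{ff'}$. Hence
$$\mathbb P(v\text{ is not shared})\le\sum_{r\ge2}C_0^r\big(K^{-1/2}+\sqrt{2\delta}\big)^{(r-1)/3}.$$
This is at most $0.1$ for large $K$ and small $\delta_0$. ∎

## 8 Conclusion

We determined when bounded windows can approximate inference in a strongly connected PCFG, and found the optimal worst-case exponent for the approximation. For every aperiodic smoothed grammar of this kind, limited context costs a vanishing amount of F1, uniformly in the sentence length. The cost can nevertheless decay as slowly as a power law.

Several questions remain open. The worst-case exponent for F1 lies between $1/4$ and $1/2$. Our constants depend on the grammar, and we have not bounded them in terms of its size or its amount of smoothing. Unbounded left context may suffice for some grammars that are not anchored. Finally, our results concern representation, and do not show that training finds these parsers.

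## Appendix A: Concentration (Proof of Lemma 1)

Choose $s_0$ so that
$$\gamma:=\mathbb P(I\text{ is good and lies in a constituent of at most }s_0\text{ words})>\tfrac12,$$
and let $\eta=(\gamma-1/2)/3$. For a finite tree $\tau$, let $\chi(\tau)$ count the good translates whose smallest containing constituent is the root of $\tau$. Put
$$\varphi(\tau)=\chi(\tau)\mathbf 1\{|\tau|\le s_0\}-\gamma\mathbf 1\{|\tau|=1\},$$
and let $\bar\varphi_A$ be its mean under $P_A$.

By (P1), $\sum_Au_A\bar\varphi_A=\gamma-\gamma=0$. The left kernel of $\mathrm{Id}-M$ is spanned by $u$. So there is a vector $\psi$ with $\psi=\bar\varphi+M\psi$.

Generate $\tau\sim P_A$ by expanding one node at a time, and write $\tau_v$ for the subtree at $v$. After each step, consider
$$\sum_{v\text{ expanded}}\mathbb E[\varphi(\tau_v)\mid\text{steps so far}]+\sum_{v\text{ created but unexpanded}}\psi_{\operatorname{label}(v)} .$$
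The equation for $\psi$ makes this a martingale. Its increments are bounded, because an ancestor more than $s_0$ levels above the expanded node is already known to have $\varphi=0$.

The martingale starts at $\psi_A$. If $|\tau|=s$, it equals $\sum_v\varphi(\tau_v)$ after $2s-1$ steps. Call a tree with $s$ words *deficient* if this sum is less than $-\eta s$. Azuma's inequality gives
$$P_A(|\tau|=s\text{ and }\tau\text{ is deficient})\le Ce^{-cs}.$$
A tree with $s$ words that is not deficient contains at least $(\gamma-\eta)s$ good translates.

By (P1) and a union bound, except with probability $Ck\exp(-ck^{1/8})$, no constituent in $[0,k)$ with at least $k^{1/8}$ words is deficient.

The maximal constituents inside $[0,k)$ partition it. Their parents are distinct, contain $-1$ or $k$, and lie at or below the lowest common ancestor of these two positions. By (2), there are at most $k^{3/4}$ of them, except with probability $C\exp(-ck^{1/4})$. In that case, the maximal constituents shorter than $k^{1/8}$ cover at most $k^{7/8}$ positions.

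The remaining ones contain at least $(\gamma-\eta)(k-k^{7/8})$ good translates. For large $k$, this is at least $(1/2+\eta)k$. ∎

## Appendix B: From the Infinite Sentence to Length $n$ (Proof of Lemma 2)

**Step 1: forests.** Let $s_1,\dots,s_r$ be the lengths of independent trees with recursive root labels. We claim that, uniformly in $r$ and the labels,
$$\mathbb P(s_1+\dots+s_r=m)\le C/m\qquad(m\ge1).\tag{6}$$
The case $r=0$ is trivial, so assume that $r\ge1$.

By (1), the law of each $s_i$ is a mixture of the following kind. For each $j\ge j_0$, it has a component of weight $c2^{-j}$ that is uniform on at least $c4^j$ points.

Among any $r-1$ of the variables, let $j^*$ be the largest index of a selected component, or $0$ if there is none. Every atom of their sum is at most
$$C\,\mathbb E\,4^{-j^*}\le C\sum_{j\ge0}4^{-j}\exp\big(-c(r-1)2^{-j}\big)\le Cr^{-2}.$$

Next, by (1),
$$m\,\mathbb P\Big(\sum_is_i=m\Big)=\sum_i\sum_{j\ge1}j\,\mathbb P(s_i=j)\,\mathbb P\Big(\sum_{i'\ne i}s_{i'}=m-j\Big)\le C\sum_i\sum_{j\ge1}j^{-1/2}\,\mathbb P\Big(\sum_{i'\ne i}s_{i'}=m-j\Big).$$
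In each inner sum, the terms with $j\le r^2$ total at most $C/r$, by the bound on atoms. The remaining terms total at most $1/r$. This proves (6).

**Step 2: ancestors.** Under $O_A$, the probability that some ancestor labeled $S$ adds exactly $j$ words is at most $C(j+1)^{-1/2}$. To see this, fix a tree $\tau$ with root $A$. By (P1), that probability times $u_AP_A(\tau)$ is at most $\mathbb P(\mathcal S_{j+|\tau|})$, and (3) applies.

**Step 3: conditioning on the skeleton.** Let $\xi$ be the $\ell$-skeleton and $X^*$ its root. Let $J$ be the number of its nodes that contain $-\ell$ or $\ell$. It has at most $J$ unexpanded nodes. By (P1), given $\xi$, their subtrees and the outside of $X^*$ are independent, with the laws $P_A$ and $O_A$ for the respective labels. We claim that
$$\mathbb P(\mathcal S_n\mid\xi)\le Cn^{-1/2}+CJ/n.\tag{7}$$

This is trivial if $J\ge c_2n$, where $c_2$ is a small constant. Otherwise, the words of $[-\ell,\ell]$ and of the non-recursive unexpanded nodes number at most $n/2$ in total. By (6), each of the $J$ nodes then has any prescribed length $m\ge3n/4$ with conditional probability at most $C/n$.

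A spine node with $n$ words is either one of these $J$ nodes or an ancestor of $X^*$. The first possibility contributes at most $CJ/n$. By Step 2, the second contributes at most
$$C\sum_{m\le n}\mathbb P(|X^*|=m\mid\xi)\,(n-m+1)^{-1/2}\le Cn^{-1/2}+\frac Cn\sum_{0\le j\le n/4}(j+1)^{-1/2}\le Cn^{-1/2}.$$
This proves (7).

By (3) and (7),
$$\mathbb E[f\mid\mathcal S_n]\le C\,\mathbb E\big[f\,(1+J/\sqrt\ell)\big].$$
Applying (2) at the positions $\pm\ell$ gives $\mathbb P(J>s)\le Ce^{-cs/\sqrt\ell}$. Split the expectation at $J=C_2\sqrt\ell\log\ell$, for a large constant $C_2$. The lower part is at most $C(\log\ell)\,\mathbb Ef$. By Cauchy–Schwarz, the upper part is at most $C\ell^{-2}(\mathbb Ef^2)^{1/2}$. ∎
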